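# On the Consistency of Isomap for Gaussian Process Latent Variable Models in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of latent coordinates when the decoder is a Gaussian process (GP) sample path and the number of observed features is fixed. Existing guarantees for Isomap require either an isometric decoder, or a differentiable kernel and a growing number of features. We show that neither is needed when the decoder is rough. Let the decoder be an arbitrary Lipschitz map from $d$ to $D$ dimensions plus a GP whose kernel is a sum of Matérn kernels, with least smoothness $\nu<1$. If $D>2d/\nu$, unmodified Isomap recovers the latent points up to an affine map at a polynomial rate, even though no two data points are joined by a curve of finite length in the support. Consequently, the model is identifiable without auxiliary variables. Both conditions are sharp apart from their boundary cases: Isomap is almost surely inconsistent if $\nu<1$ and $D<2d/\nu$, and for every $D$ if $\nu>1$.

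## 1 Introduction

Manifold learning seeks the latent coordinates $z_i\in\mathbb R^d$ of observations $x_i=f(z_i)\in\mathbb R^D$ generated by an unknown decoder $f$. Isomap (Tenenbaum et al., 2000) is among its standard tools. It computes shortest paths in a neighborhood graph and embeds the resulting distances. Any guarantee of recovery must restrict $f$, because reparametrizing the latent space leaves the data unchanged. This obstruction persists when the latent coordinates are independent (Hyvärinen and Pajunen, 1999; Locatello et al., 2019).

The classical restriction is that $f$ is a smooth isometry. Under it, Bernstein et al. (2000) proved that Isomap is consistent, and Arias-Castro et al. (2020) obtained rates. Horan et al. (2021) used isometry to identify nonlinear independent component analysis (ICA). Buchholz and Schölkopf (2024) allowed approximate isometries, with an error proportional to the distortion.

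A second approach treats the coordinates of $f$ as independent random fields, as in the GP latent variable model of Lawrence (2005). For a twice differentiable stationary kernel, averaging over the coordinates makes $f$ nearly a scaled isometry as $D\to\infty$. Whiteley et al. (2021, 2022) used kernel isometries of this kind to explain the success of Isomap. Sansford et al. (2025) asked how high the dimension must be, and showed that an effective dimension much larger than $\log n$ suffices for the latent geometry to emerge from $n$ samples.

To our knowledge, two questions have remained open. Can Isomap recover the latent geometry of a random decoder when $D$ stays bounded? And what does it estimate when the kernel is not differentiable? Such kernels are used in practice: the single-cell model of Verma and Engelhardt (2020) contains a Matérn $1/2$ component. The usual analysis approximates geodesic distance, so it says nothing when that distance is infinite, a degeneracy noted in another setting by Arias-Castro and Qiao (2022).

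We answer both questions for sums of Matérn kernels. Writing $\nu$ for the least smoothness in the sum, our findings are as follows.

- If $\nu<1$ and $D>2d/\nu$, Isomap recovers the latent points up to an affine map, at a polynomial rate and with $D$ fixed.
- The limiting metric is set by the least smooth component alone. The other components, and any Lipschitz mean function, have no effect on it.
- In this regime the model is identifiable, and so is nonlinear ICA.
- Isomap is inconsistent if $\nu<1$ and $D<2d/\nu$, and it is inconsistent for every fixed $D$ if $\nu>1$.

The closest precedents come from probability. Croydon (2009) showed that graph distance on the range of a random walk in five or more dimensions grows linearly with time. This is a discrete analogue of the case $d=1$, $\nu=1/2$, and its proof uses cut times, which are specific to $d=1$. Berger (2004) proved a linear lower bound on distances in long-range percolation with independent edges and exponent above $2d$. First-passage percolation has also been used for distance learning on smooth manifolds, where the random medium is the sample (Hwang et al., 2016; Groisman et al., 2022). Here the medium is the decoder. All proofs are in the Appendix.

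## 2 Gaussian process decoders, kernels and Isomap

The latent domain $Z\subset\mathbb R^d$ is compact and convex with nonempty interior. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ and fix any norm $\|\cdot\|$ on $\mathbb R^D$.

**Definition 1.** The Matérn kernel with variance $\sigma_l^2>0$, smoothness $\nu_l$ and invertible scale matrix $A_l$ is
$$K_l(z,z')=\sigma_l^2\,\frac{2^{1-\nu_l}}{\Gamma(\nu_l)}\,r^{\nu_l}\mathcal K_{\nu_l}(r),\qquad r=|A_l(z-z')|,$$
where $\mathcal K_{\nu_l}$ is the modified Bessel function of the second kind. The value $\nu_l=\infty$ denotes the squared exponential kernel.

**Definition 2.** A GP decoder is a map $f=m+\xi:\mathbb R^d\to\mathbb R^D$, where $m$ is deterministic and Lipschitz. The coordinates of $\xi$ are independent centered GPs with kernel $K_1+\dots+K_q$, where $\nu:=\nu_1<\nu_l$ for all $l\ge2$.

The mean need not be injective and may, for example, be any ReLU network. The variances may be arbitrarily small. Outputs correlated through a fixed invertible matrix are covered too, since the matrix can be absorbed into the norm.

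**Definition 3.** Isomap with radius $\varepsilon$ joins $x_i$ and $x_j$ by an edge of length $\|x_i-x_j\|$ whenever this length is at most $\varepsilon$. It computes the shortest-path distances $\widehat\Delta_{ij}$ and applies classical scaling to obtain $\hat z_1,\dots,\hat z_n\in\mathbb R^d$.

The population version $\Delta_\varepsilon(x,x')$ is the infimum of $\sum_j\|y_j-y_{j-1}\|$ over finite sequences in $f(Z)$ from $x$ to $x'$ with all steps at most $\varepsilon$. It depends on $f$ only through the set $f(Z)$.

## 3 Rough decoders: consistency and identifiability

Throughout this section, $\nu<1$ and
$$A=\sigma_1^{1/\nu}A_1 .$$

**Theorem 1.** Suppose $D>2d/\nu$. There is $\mu\in(0,\infty)$, depending only on $d,\nu,D$ and the norm, and there is $c>0$, such that for all sufficiently small $\varepsilon$, with probability at least $1-\varepsilon^c$,
$$\sup_{z,z'\in Z}\Big|\varepsilon^{1/\nu-1}\Delta_\varepsilon\big(f(z),f(z')\big)-\mu\,|A(z-z')|\Big|\le\varepsilon^c .$$

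Thus path lengths diverge as $\varepsilon\to0$, and the coefficient of the divergence is the latent distance. If $A_1=aI$, the limit depends on the kernel parameters through $\nu$ and $\sigma_1^2a^{2\nu}$. The latter is the microergodic parameter of a Matérn mixture (Chen et al., 2023).

A path of fixed latent length takes about $\varepsilon^{-1/\nu}$ steps, and averaging along these steps replaces averaging over many features. The difficulty is that the path is optimized and can exploit accidental shortcuts. Two latent regions of size $\varepsilon^{1/\nu}$, at $r$ times that distance, are adjacent with probability about $r^{-\nu D}$. A box of side $r$ contains about $r^{2d}$ such pairs, which explains the threshold.

The result passes to finite samples.

**Theorem 2.** Suppose $D>2d/\nu$. Let $z_1,\dots,z_n$ be i.i.d. on $Z$, independent of $f$, with a density bounded below. Let $\varepsilon=n^{-b}$ with $0<b<\nu/d$, and suppose $\|x_i-f(z_i)\|\le\rho\varepsilon$ for a given $\rho\in[0,1/8]$. There are $c,C>0$ such that for all large $n$, with probability at least $1-n^{-c}$,
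$$\max_{i,j}\Big|\varepsilon^{1/\nu-1}\widehat\Delta_{ij}-\mu|A(z_i-z_j)|\Big|\le C(n^{-c}+\rho).$$
On the same event, some invertible affine map $\Psi$ satisfies
$$\frac1n\sum_i|\Psi\hat z_i-z_i|^2\le C(n^{-c}+\rho).$$

Beyond the choice of a slowly decreasing radius, the algorithm uses no knowledge of the kernel, the mean or the sampling density.

Call a pair $(Z,f)$, with $f$ continuous, *typical* if there are $\nu\in(0,1)$ and an invertible matrix $G$ such that
$$\varepsilon^{1/\nu-1}\Delta_\varepsilon\big(f(z),f(z')\big)\longrightarrow|G(z-z')|\quad\text{for all }z,z'\in Z \tag{1}$$
along $\varepsilon=2^{-k}$. This is one deterministic class, common to all kernels and means.

**Corollary 1.**

(i) Under the assumptions of Theorem 1, $(Z,f)$ is almost surely typical.

(ii) Let $(Z,f)$ and $(\tilde Z,\tilde f)$ be typical, and let the random vectors $z,\tilde z$ have supports $Z,\tilde Z$. Let $e$ be an independent standard Gaussian vector and $\tau,\tilde\tau\ge0$. If $f(z)+\tau e$ and $\tilde f(\tilde z)+\tilde\tau e$ have the same law, then $\tau=\tilde\tau$, the latent dimensions agree, and $f=\tilde f\circ\Psi$ on $Z$ for an invertible affine $\Psi$.

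(iii) If, in addition, $z$ and $\tilde z$ each have independent coordinates, then $\Psi$ only permutes, rescales and translates the coordinates.

So, when $D>2d/\nu$, an arbitrarily small rough perturbation places any Lipschitz mixing function in an identifiable class. The known impossibility results do not apply because a nonaffine reparametrization of a typical decoder is never typical.

## 4 Smooth decoders or few outputs: inconsistency

**Theorem 3.** Let $z_1,z_2,\dots$ be as in Theorem 2, let $x_i=f(z_i)$, and let $\varepsilon=n^{-b}$ with $0<b<\min(\nu,1)/d$. Suppose that either

(i) $\nu<1$ and $D<2d/\nu$, or

(ii) $\nu>1$, with $D$ arbitrary.

Then, almost surely, there are no scalars $t_n$ and invertible matrix $G$ for which
$$\max_{i,j\le n}\big|t_n\widehat\Delta_{ij}-|G(z_i-z_j)|\big|\to0 .$$

For example, take $d=2$. With a Matérn $1/2$ component as the roughest one, nine features suffice and seven do not. With only Matérn $3/2$, Matérn $5/2$ and squared exponential components, no fixed number suffices.

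## 5 Discussion and future work

We have determined when Isomap is consistent for GP decoders in fixed dimension, except on the boundaries $\nu=1$ and $\nu D=2d$. Our argument needs a polynomial margin in both conditions and does not cover these cases.

Three further questions remain. First, the exponent $c$ produced by the proof is small, and we do not know the optimal rate. Second, Theorem 2 requires noise smaller than the radius, whereas Corollary 1 holds at any Gaussian noise level. An efficient estimator for fixed noise would be useful. Third, Theorem 3 concerns Isomap alone. Methods less sensitive to shortcuts, such as Laplacian eigenmaps, may succeed with fewer features.

## Appendix

## A Proof of Theorem 1

We show that long shortcuts are too sparse to matter (Lemmas 2 and 3). This gives concentration and a limit for the fractional Brownian field (Lemmas 4 and 5), which we then transfer to $f$.

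### Normalization and notation

Change latent coordinates so that $A=I$. A Matérn kernel has spectral density
$$c_{\nu_l,d}\,\sigma_l^2|\det A_l|^{-1}\big(1+|A_l^{-\top}\omega|^2\big)^{-\nu_l-d/2}.$$
The first component dominates the tail of the sum, as in Chen et al. (2023). Hence the spectral density $S$ of the kernel satisfies, for some $\gamma\in(0,1-\nu)$,
$$S(\omega)\asymp(1+|\omega|)^{-2\nu-d},\qquad \frac{S(\omega)}{S_\infty(\omega)}=1+O(|\omega|^{-\gamma})\ \text{ as }|\omega|\to\infty, \tag{2}$$
where $S_\infty(\omega)=c_{\nu,d}|\omega|^{-2\nu-d}$.

Let $B:\mathbb R^d\to\mathbb R^D$ be the fractional Brownian field whose independent coordinates have spectral density $S_\infty$. Its increments are stationary and isotropic, and $B(s\,\cdot)$ has the law of $s^\nu B$.

Below, $L$ is sufficiently large, and the positive constants $c,C$ may change from line to line. We write $X\lesssim Y$, or $X=\tilde O(Y)$ for nonnegative $X$, when $X\le C(\log L)^CY$. All convex sets $U$ lie in $W=\mathrm{Ball}(0,C_0L)$ for a constant $C_0$.

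A continuous Gaussian field $F$ is *admissible* if its mean is $C$-Lipschitz and its centered coordinates are i.i.d., with stationary increments and spectral density
$$c\,(L^{-1}+|\omega|)^{-2\nu-d}\le S_F(\omega)\le C|\omega|^{-2\nu-d}.$$
Both $B$ and $L^\nu f(\cdot/L)$ are admissible.

For $t\in[1/2,2]$, a *$t$-chain* in $U$ is a sequence $v_0,\dots,v_N\in U$ with $\|F(v_j)-F(v_{j-1})\|\le t$. Its *cost* is the sum of these norms, and the *span* of a step is $|v_j-v_{j-1}|$. Let $T^t_{F,U}(a,b)$ be the infimum of the cost over $t$-chains from $a$ to $b$. We omit $t$ when $t=1$.

Two consecutive steps of total cost at most $t$ can be merged without raising the cost. We may therefore restrict to chains with
$$N\le 2\,\mathrm{cost}/t+1. \tag{3}$$
Self-similarity gives, jointly in $a$ and $b$,
$$T^t_{B,U}(a,b)\overset{d}{=}t\,T_{B,\,t^{-1/\nu}U}\big(t^{-1/\nu}a,\,t^{-1/\nu}b\big). \tag{4}$$

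### Sparsity of shortcuts

The first lemma is the local nondeterminism property of Pitt (1978). It holds for every $D$.

**Lemma 1.** Let $F$ be admissible and $0<r\le CL$. Let $u_0=1$ and $\sum_{j\ge0}u_j=0$, with finitely many terms, and suppose $|v_j-v_0|\ge r$ for $j\ge1$. Then $\operatorname{Var}\sum_ju_jF_1(v_j)\ge cr^{2\nu}$.

*Proof.* Let $\phi$ be a fixed smooth bump, rescaled to be supported in $\mathrm{Ball}(v_0,r)$, with $\phi(v_0)=1$. Fourier inversion and Cauchy–Schwarz give
$$1=\Big|\sum_ju_j\phi(v_j)\Big|^2\le C\int\Big|\sum_ju_je^{i\omega\cdot v_j}\Big|^2S_F\,d\omega\ \int\frac{|\hat\phi|^2}{S_F}\,d\omega .$$
The first integral is the variance. The second is at most $Cr^{-2\nu}$ by scaling. ∎

Put $\delta=\nu D-2d>0$ and $r_0=(\log L)^{3D/\delta}$. For $r\in\{1,2,4,\dots\}$, an *$r$-cell* is a cube $rk+[-2r,2r]^d$ with $k\in\mathbb Z^d$. Any two points at distance at most $r$ lie in a common $r$-cell. An $r$-cell is *folded* if it contains $v,v'\in W$ with $|v-v'|>r/2$ and $\|F(v)-F(v')\|\le1$.

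**Lemma 2.** There is $\alpha\in(0,1)$ such that an admissible $F$ has the following properties with probability at least $1-L^{-\alpha}$.

- **(T1)** $\|F(v)-F(v')\|\le(\log L)|v-v'|^{\nu/2}$ for $v,v'\in2W$ with $|v-v'|\le1$.
- **(T2)** No $r$-cell with $r\ge L^{1-\alpha}$ is folded.
- **(T3)** For $r\ge r_0$, every curve of length $M$ in $W$ meets at most $r^{-1-\alpha}M+\log L$ folded $r$-cells.

We call such an $F$ *tame*.

*Proof.* Increment variances are at most $C|v-v'|^{2\nu}$. Thus the $\nu/2$-Hölder seminorm on a ball of radius 2 has uniformly Gaussian tails. A union bound shows that (T1) fails with probability at most $CL^de^{-c\log^2L}$.

Only scales $r_0\le r\le CL$ matter for (T2) and (T3). Call an $r$-cell *suspect* if it contains integer points $v,v'$ with $|v-v'|\ge r/4$ and $\|F(v)-F(v')\|\le C\log L$. Under (T1), folded cells are suspect, so it suffices to count suspect cells.

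Among any $k$ distinct $r$-cells, some $k'\ge k/8^d$ have centers congruent modulo $8r$. These are at mutual distance at least $4r$. Choose a pair of integer points at distance at least $r/4$ in each of them, which can be done in at most $(Cr^{2d})^{k'}$ ways.

Reveal the increments of $F$ over these pairs in order. By Lemma 1, each has independent coordinates of conditional variance at least $cr^{2\nu}$. Therefore
$$\mathbb P(\text{all $k$ cells are suspect})\le\big(Cr^{2d-\nu D}\log^DL\big)^{k'}\le r^{-c_1k},\qquad c_1=\frac{\delta}{2\cdot8^d}.$$
In particular, a suspect cell with $r\ge L^{1-\alpha}$ meets $W$ with probability at most $CL^{\alpha d-c_1(1-\alpha)}$. For small $\alpha$ this is at most $L^{-2\alpha}$, which gives (T2).

For (T3) we count as for greedy lattice animals (Martin, 2002). Suppose a curve meets $k>r^{-1-\alpha}M+\log L$ suspect cells, and order them by first visit. The distances between consecutive centers sum to at most $M+Crk\le Cr^{1+\alpha}k$.

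There are at most $CL^d$ choices for the first cell. The displacements, divided by $r$, form an integer vector of dimension less than $dk$ and $\ell^1$ norm at most $Cr^\alpha k$. There are at most $(Cr^\alpha)^{dk}$ such vectors. If $\alpha\le c_1/(2d)$, the probability that such a sequence exists is at most
$$CL^d\big(Cr^{-c_1/2}\big)^k .$$
Since $r_0\to\infty$, the sum over $k>\log L$ and over the scales $r$ is at most $L^{-2}$. ∎

By subdividing a segment, (T1) implies that for $t\ge1/2$ and convex $U$,
$$T^t_{F,U}(a,b)\lesssim1+|a-b|. \tag{5}$$

### Stability of shortest paths

The next lemma is deterministic. Its second part says that path costs depend essentially only on increments over short distances.

**Lemma 3.** Let $F$ be tame and $t\in[1/2,1]$.

(i) If a $t$-chain has $N$ steps, each of span at most $R$, its endpoints are at distance $\lesssim N+R$.

(ii) Fix $\theta\in(0,1/2]$, and let $\ell\in[L^\theta,2L^\theta)$ be a power of two. Let $F'$ satisfy (T1). Suppose that $F-F'$ has oscillation at most $\eta\le1$ on $Q\cap U$ for all but $E$ of the $\ell$-cells $Q$. Then, for all $a,b\in U$,
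$$T^{t+\eta}_{F',U}(a,b)-T^t_{F,U}(a,b)\lesssim\eta L+E\ell+L^{1-\alpha\theta}.$$

*Proof.* We use the following pruning operation. Suppose some steps of a sequence are marked, and each marked step is assigned a cell containing both its endpoints. Follow the sequence to the start of the first marked step. Jump to the last point of the sequence lying in that step's cell, and continue in the same way. The cells used are distinct, and each jump is no longer than the diameter of its cell.

(i) Mark the steps of span greater than $r_0$. Assign a step of span in $(r/2,r]$ to an $r$-cell containing it, which is necessarily folded. Prune, and let $J$ be the sum of the diameters of the cells used.

The resulting polygon meets all these cells and has length $M\le r_0N+J$. Summing (T3) over powers of two gives
$$J\le C\sum_{r_0<r\le2R}\big(r^{-\alpha}M+r\log L\big)\le M/2+CR\log L .$$
Hence $M\le2r_0N+CR\log L$.

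(ii) Take a chain whose cost is within 1 of $T^t_{F,U}(a,b)$. By (3) and (5), we may assume $N\lesssim L$. Mark the steps of span greater than $\ell$, assign cells as in (i), and prune. Suppose $k$ cells are used, of total diameter $J$. Then $k\ell\le J$.

There remain $k+1$ subchains, whose steps have span at most $\ell$. Consider the polygon formed by the jumps and by the segments joining the endpoints of each subchain. It meets every cell used. By (i), its length satisfies
$$M\lesssim N+(k+1)\ell+J\lesssim L+J.$$
Now (T2) and (T3) give
$$J\le C\sum_{\ell<r<L^{1-\alpha}}\big(r^{-\alpha}M+r\log L\big)\lesssim\ell^{-\alpha}(L+J)+L^{1-\alpha}.$$
Since $\ell^{-\alpha}$ decays as a power of $L$, we can absorb the $J$ on the right and obtain $J\lesssim L^{1-\alpha\theta}$.

Return to the pruned sequence. Assign each surviving original step to an $\ell$-cell containing it, and mark it if that cell is one of the $E$ exceptions. A second pruning adds at most $E$ jumps, each of length at most $C\ell$.

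The cost of each original step still present increases by at most $\eta$ when $F$ is replaced by $F'$. Fill every jump with a chain for $F'$, using (5). The result is a $(t+\eta)$-chain for $F'$, and the total increase in cost is $\lesssim\eta N+J+E\ell$. ∎

### Concentration and the limit for the fractional Brownian field

We use the Gaussian isoperimetric inequality (Borell, 1975). If $\mathcal H$ is the unit ball of the Cameron–Martin space of $B$ and $\mathcal A$ is measurable, then
$$\mathbb P(B\in\mathcal A+s\mathcal H)\ge\Phi\big(\Phi^{-1}(\mathbb P(B\in\mathcal A))+s\big),$$
where $\Phi$ is the standard normal distribution function.

Define $X(a,b)=T_{B,\mathrm{Ball}(a,2|a-b|)}(a,b)$. Its law depends only on $|a-b|$. Put $X_L=X(0,Le_1)$.

**Lemma 4.** There are $c_2>0$ and deterministic numbers $\lambda(L)$, with $1\lesssim\lambda(L)\lesssim1$, such that
$$\mathbb P\big(|X_L-\lambda(L)L|>L^{1-c_2}\big)\le L^{-c_2}.$$

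*Proof.* Choose a quantile $q_L$ with $\mathbb P(X_L<q_L)\le2L^{-\alpha}\le\mathbb P(X_L\le q_L)$, and set $\lambda(L)=q_L/L$. Let $\mathcal A$ be the set of tame fields with $X_L\le q_L$. It has probability at least $L^{-\alpha}$.

For a tame field, (5) gives $X_L\lesssim L$. Also, (3), (T2) and Lemma 3(i) give $L\lesssim X_L$. Both $\{X_L\le q_L\}$ and $\{X_L\ge q_L\}$ contain tame fields, so $\lambda(L)$ obeys the stated bounds. It remains to control the upper tail.

By isoperimetry, with probability at least $1-L^{-1}$ the field $B$ satisfies (T1) and can be written as
$$B=B'+g,\qquad B'\in\mathcal A,\quad g\in(\log L)\mathcal H .$$
Take $\ell$ as in Lemma 3 and $\eta=L^{-\theta}$. Suppose $g$ has oscillation greater than $\eta$ on $E$ distinct $\ell$-cells, with centers $\ell k_1,\dots,\ell k_E$. In each cell choose an increment of one coordinate of $g$ that is at least $c\eta$. Let $Y$ be the linear functional that sums these increments.

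The covariance of two increments of a coordinate of $B$ is a constant times a mixed second difference of $|\cdot|^{2\nu}$. Therefore
$$\operatorname{Var}Y(B)\le C\ell^{2\nu}\sum_{i,j}(1+|k_i-k_j|)^{2\nu-2}\le C\ell^{2\nu}E^{2-(1-\nu)/d}.$$
In the last step we weakened the exponent to $\nu-1$ and used that the $k_j$ are distinct lattice points. Since
$$c\eta E\le Y(g)\le(\log L)\sqrt{\operatorname{Var}Y(B)},$$
we obtain $E\lesssim(\ell^\nu/\eta)^{2d/(1-\nu)}$. Fix $\theta$ so small that this gives $E\ell\le L^{1/2}$.

Apply Lemma 3(ii) with $F=B'$ and $F'=B$. With probability at least $1-L^{-1}$,
$$T^{1+\eta}_{B,\mathrm{Ball}(0,2L)}(0,Le_1)\le q_L+L^{1-c}.$$
By (4), the left side has the law of $(1+\eta)X_{L'}$, where $L'=(1+\eta)^{-1/\nu}L$. So $X_{L'}\le q_L+L^{1-c}$ with at least the same probability. Finally, the ball defining $X_{L'}$ lies inside the one defining $X_L$, so (T1) and (5) give $X_L\le X_{L'}+\tilde O(\eta L)$. ∎

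Deducing a rate of convergence from concentration is a standard strategy in first-passage percolation (Kesten, 1993; Howard and Newman, 2001). Isotropy allows a short version of it here.

**Lemma 5.** There are $\mu\in(0,\infty)$ and $c>0$ such that for every compact convex $\Omega$ with nonempty interior and all large $L$, with probability at least $1-L^{-c}$,
$$\sup_{a,b\in L\Omega}\big|T_{B,L\Omega}(a,b)-\mu|a-b|\big|\le L^{1-c}.$$

*Proof.* Fix $0<\kappa\le\min\{1/4,\ \alpha/3,\ c_2/(16d)\}$. Put $s=L^{-\kappa}$ and $U=L\Omega$, and fix any $r\in[L^{1-2\kappa},L^{1-\kappa}]$.

Consider the pairs $(a',a'+ru)$, where $a'$ ranges over an $sr$-net of $U$ and $u$ over an $s$-net of the unit sphere. There are at most $CL^{4d\kappa}$ such net pairs. By Lemmas 2 and 4, with probability at least $1-L^{-c}$ the field $B$ is tame and every net pair satisfies
$$|X(a',a'+ru)-\lambda(r)r|\le sr .$$
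We work on this event.

*Lower bound.* Take any chain in $U$ from $a$ to $b$. By (T2), its steps have span at most $L^{1-\alpha}\le sr$. Cut it successively at the first point at distance at least $r$ from the previous cut point. There are at least $|a-b|/((1+s)r)-1$ complete pieces.

Each complete piece stays within $(1+s)r$ of its starting point, and its endpoints are within $3sr$ of those of a net pair. Attaching short segments turns it into a chain between the net pair inside $\mathrm{Ball}(a',2r)$. By (5), the piece costs at least $\lambda(r)r-\tilde O(sr)$. Summing over pieces and using $r\le sL$,
$$T_{B,U}(a,b)\ge\lambda(r)|a-b|-\tilde O(sL).$$

*Upper bound.* Contract $a$ and $b$ toward $Lz_0$, for a fixed interior point $z_0$ of $\Omega$, by a factor $1-Cr/L$. They move by $O(r)$, and the segment between their images is at distance at least $3r$ from $\partial U$.

Divide this segment into pieces of length $r$ and one remainder. Each piece is within $3sr$ of a net pair, whose ball lies in $U$. Concatenate nearly optimal chains for these pairs and fill the gaps using (5). Together with the lower bound, this gives
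$$\sup_{a,b\in U}\big|T_{B,U}(a,b)-\lambda(r)|a-b|\big|\lesssim L^{1-\kappa}. \tag{6}$$

*Convergence of $\lambda$.* Apply (6) with $\Omega=\mathrm{Ball}(0,2)$, and compare with Lemma 4 at scale $L$. The two events intersect, so
$$|\lambda(L)-\lambda(r)|\le L^{-c}\quad\text{for every }r\in[L^{1-2\kappa},L^{1-\kappa}].$$
If $r\le r'\le r^{1+\kappa}$, both $r$ and $r'$ lie in this interval for $L=r^{1/(1-2\kappa)}$. Thus $|\lambda(r)-\lambda(r')|\le2r^{-c}$. Summing along the scales $r^{(1+\kappa)^j}$ shows that $\lambda$ has a finite limit $\mu$, with $|\lambda(r)-\mu|\le Cr^{-c}$.

By Lemma 4, $\mu\ge c(\log r)^{-C}-Cr^{-c}$, which is positive for large $r$. Substituting $\mu$ into (6) completes the proof. ∎

### Transfer to the decoder

*Proof of Theorem 1.* Construct $\xi$ and $B$ from the same spectral white noise $\mathcal W$:
$$\xi(z)=\int e^{i\omega\cdot z}\sqrt{S}\,d\mathcal W,\qquad B(z)=\int(e^{i\omega\cdot z}-1)\sqrt{S_\infty}\,d\mathcal W .$$
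By (2), the increments of $\xi-B$ have spectral density
$$\big(\sqrt S-\sqrt{S_\infty}\big)^2\le C|\omega|^{-2(\nu+\gamma)-d}.$$
Since $\nu+\gamma<1$, their variances are at most $C|z-z'|^{2(\nu+\gamma)}$. As $m$ is Lipschitz, the $(\nu+\gamma/2)$-Hölder seminorm of $f-B$ on $Z$ has Gaussian tails.

Set $L=\varepsilon^{-1/\nu}$, $U=LZ$, $F=L^\nu f(\cdot/L)$ and $B^L=L^\nu B(\cdot/L)$. The field $B^L$ has the law of $B$. With probability at least $1-L^{-c}$, both fields are tame and the seminorm above is at most $\log L$.

Take $\theta=\gamma/5$ and $\eta=L^{-\theta}$. On the intersection of $U$ with any $\ell$-cell, the oscillation of $F-B^L$ is $\lesssim\ell L^{-\gamma/2}$, and hence at most $\eta$. Lemma 3(ii), applied in both directions with $E=0$, gives
$$T^{1+\eta}_{B^L,U}-L^{1-c}\le T_{F,U}\le T^{1-\eta}_{B^L,U}+L^{1-c}.$$
By (4) and Lemma 5, with probability at least $1-L^{-c}$ both outer terms equal $\mu|a-b|+O(L^{1-c})$, uniformly in $a,b\in U$. Finally,
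$$\varepsilon^{1/\nu-1}\Delta_\varepsilon\big(f(z),f(z')\big)=L^{-1}T_{F,U}(Lz,Lz').$$
This proves the bound after decreasing $c$. The constant $\mu$ was defined from $B$ alone, so it depends only on $d,\nu,D$ and the norm. ∎

## B Proof of Theorem 2

The graph and population distances are compared by the following lemma, which holds for any continuous $f$.

**Lemma 6.** Let $0\le\zeta\le1/4$. Suppose $\|x_i-f(z_i)\|\le\zeta\varepsilon$ for all $i$, and every point of $f(Z)$ is within $\zeta\varepsilon$ of some $x_i$. Then
$$\Delta_{(1+2\zeta)\varepsilon}\big(f(z_i),f(z_j)\big)\le(1+4\zeta)\widehat\Delta_{ij}+\varepsilon,$$
$$\widehat\Delta_{ij}\le(1+8\zeta)\,\Delta_{(1-2\zeta)\varepsilon}\big(f(z_i),f(z_j)\big)+\varepsilon .$$

*Proof.* For the first inequality, merge steps of a graph path as in (3), and replace each $x_k$ by $f(z_k)$. For the second, merge steps of a sequence in $f(Z)$, and replace each point by a nearby observation, using $x_i$ and $x_j$ at the ends. Each step changes by at most $2\zeta\varepsilon$, and (3) bounds the number of steps. ∎

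*Proof of Theorem 2.* By convexity, a ball of small radius $r$ centered in $Z$ has sampling probability at least $cr^d$. A union bound over a net shows that, with probability at least $1-n^{-2}$,
$$\sup_{z\in Z}\min_{i\le n}|z-z_i|\le C(\log n/n)^{1/d}. \tag{7}$$
Choose $\nu'\in(bd,\nu)$. With probability at least $1-n^{-2}$, the $\nu'$-Hölder seminorm of $f$ on $Z$ is at most $\log n$. Lemma 6 then applies with $\zeta=\rho+n^{-c}$. Theorem 1 at the radii $(1\pm2\zeta)\varepsilon$ gives the first claim.

For the second claim, multiply $\widehat\Delta$ by $\varepsilon^{1/\nu-1}/\mu$, which only rescales the output. Let $\widehat Y$ be the resulting $n\times d$ output matrix, and let $Y$ have the centered vectors $Az_i$ as rows.

The matrix diagonalized by classical scaling is within $Cn\zeta$ of $YY^\top$ in operator norm. The matrix $\widehat Y\widehat Y^\top$ is a best positive semidefinite approximation to it of rank at most $d$. Hence $\widehat Y\widehat Y^\top-YY^\top$ has operator norm at most $2Cn\zeta$ and rank at most $2d$.

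For positive semidefinite $P,Q$, the inequality of Powers and Størmer (1970) states that $\|P^{1/2}-Q^{1/2}\|_F^2\le\|P-Q\|_*$. Take $P=\widehat Y\widehat Y^\top$ and $Q=YY^\top$. Minimizing over orthogonal $O$,
$$\min_O\|\widehat YO-Y\|_F^2=\operatorname{tr}P+\operatorname{tr}Q-2\|P^{1/2}Q^{1/2}\|_*\le\|P^{1/2}-Q^{1/2}\|_F^2\le Cn\zeta .$$
Applying $A^{-1}$ and undoing the centering gives $\Psi$. ∎

## C Proof of Corollary 1

(i) This follows from Theorem 1 and the Borel–Cantelli lemma, with $G=\mu A$.

(ii) Suppose $\tilde\tau>\tau$. Dividing characteristic functions shows that the law of $f(z)$ is a convolution with a nondegenerate Gaussian. This is impossible because its support is compact. By symmetry $\tau=\tilde\tau$, so $f(z)$ and $\tilde f(\tilde z)$ have the same law. In particular $f(Z)=\tilde f(\tilde Z)$, and the two models have the same $\Delta_\varepsilon$.

By (1), both decoders are injective on their domains. The two limits in (1) are finite and positive at distinct points, so their exponents agree. The bijection $\Psi=\tilde f^{-1}\circ f$ therefore satisfies
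$$|\tilde G(\Psi z-\Psi z')|=|G(z-z')|.$$
A distance-preserving bijection between subsets of Euclidean spaces extends to an affine isometry of their affine hulls. Hence the dimensions agree and $\Psi$ is affine and invertible.

(iii) Both $z$ and $\Psi z$ have independent coordinates. These are bounded and nondegenerate, so none is Gaussian. An invertible linear map that preserves the independence of such coordinates is a scaled permutation (Comon, 1994). ∎

## D Proof of Theorem 3

The next lemma is classical for fractional Brownian fields; see Talagrand (1998). We give a proof for our decoders.

**Lemma 7.** If $\nu<1$ and $\nu D<2d$, then almost surely $f(z)=f(z')$ for some distinct $z,z'\in Z$.

*Proof.* Fix an interior point $z_0$. For $L\ge1$, the field $F(v)=L^\nu f(z_0+v/L)$ is admissible. Let $V_\pm$ be the closed balls of radius $1/8$ centered at $\pm e_1/2$. For $w=(v,v')\in V_+\times V_-$, put $Y(w)=F(v)-F(v')$.

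The mean of $Y(w)$ is bounded, and its variance is bounded above and below. By Lemma 1, each coordinate of $Y(w')$ has conditional variance at least $c|w-w'|^{2\nu}$ given $Y(w)$. Thus, for $t\le1$,
$$\mathbb P(\|Y(w)\|\le t)\ge ct^D,\qquad \mathbb P(\|Y(w)\|\le t,\ \|Y(w')\|\le t)\le Ct^{2D}|w-w'|^{-\nu D}.$$
The last singularity is integrable in $\mathbb R^{2d}$. The second moment inequality, applied to the volume of $\{w:\|Y(w)\|\le t\}$, shows that this set is nonempty with probability at least $c$. Letting $t\downarrow0$ and using compactness, $f$ has a double point in $\mathrm{Ball}(z_0,1/L)$ with probability at least $c$, uniformly in $L$.

So the event that double points occur in every neighborhood of $z_0$ has positive probability. We show that its probability is zero or one.

Let $H_r$ be the closed span of the increments of $\xi$ in $\mathrm{Ball}(z_0,r)$. By (2), each element of $H_r$ corresponds, coordinatewise, to a distribution in the Sobolev space $H^{-\nu-d/2}$ that is supported in this ball and has total mass zero. A distribution supported at $z_0$ is a finite combination of derivatives of the point mass. Since $\nu<1$, only multiples of the point mass itself lie in $H^{-\nu-d/2}$. Therefore $\bigcap_rH_r=\{0\}$, and the projections onto $H_r$ converge strongly to zero.

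Conditional expectation given $H_r$ is the second quantization of this projection (Janson, 1997, Chapter 4), so it converges strongly to expectation. Thus $\bigcap_r\sigma(H_r)$ is trivial. The event belongs to this $\sigma$-field and hence has probability one. ∎

*Proof of Theorem 3.* Almost surely, (7) holds for all large $n$, and $f$ is Hölder on $Z$ with an exponent greater than $bd$. So for each $z\in Z$, its nearest sample point $z_i$ satisfies $z_i\to z$ and $\|x_i-f(z)\|=o(\varepsilon)$, uniformly in $z$.

Suppose $t_n$ and $G$ exist. Since $\widehat\Delta_{ij}\ge\|x_i-x_j\|$ and $f$ is almost surely nonconstant on $Z$, the sequence $t_n$ is bounded.

(i) Take $z\ne z'$ from Lemma 7. Their nearest sample points are eventually joined by an edge. Then $t_n\widehat\Delta_{ij}\to0$, whereas $|G(z_i-z_j)|\to|G(z-z')|>0$. This is a contradiction.

(ii) Here $\xi$ is continuously differentiable, so $f$ is Lipschitz on $Z$. Fix a deterministic segment $\{z_0+su:0\le s\le1\}\subset Z$ with $u\ne0$, and put $g(s)=f(z_0+su)$. Pass to a subsequence with $t_n\to t$.

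The distance $\Delta_\varepsilon$ is at most the length of any connecting curve in $f(Z)$. Lemma 6 with $\zeta\to0$ therefore gives, for $s<s'$,
$$t\,\|g(s')-g(s)\|\le(s'-s)|Gu|\le t\int_s^{s'}\|g'\| .$$
Thus $t>0$, and differentiation shows that $\|g'\|=|Gu|/t$ almost everywhere.

For almost every $(s,s')$, however, the pair $(g'(s),g'(s'))$ is a nondegenerate Gaussian vector, because the spectral density is positive. The two norms then agree with probability zero. By Fubini's theorem, almost surely $\|g'\|$ is not constant almost everywhere, which is again a contradiction. ∎
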